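# Flow Time Scheduling under a Budget of Comparisons: the Optimal Tradeoff

Claude

*Autonomous unpublished manuscript*

## Abstract

When advice is rationed, an online algorithm must decide when to ask for it. We study this question for total flow time on one machine. The $N$ jobs arrive over time with unknown sizes, and the scheduler may ask at most $B$ times which of two jobs has less work left. We prove that the optimal deterministic competitive ratio is $1+\Theta(2^{-B/N})$ for $N\le B\le \frac15N\log_2N$, and $(N-B)^{\Theta(1)}$ as $B$ falls below $N$. Thus one comparison per job is the exact threshold for a bounded ratio, and $\log_2(1/\varepsilon)\pm O(1)$ comparisons per job are necessary and sufficient for a ratio of $1+\varepsilon$. If the oracle can misorder jobs whose sizes differ by an unknown factor $\mu$, a constant number of comparisons per job gives the optimal ratio $O(\mu)$. Our main tool is a soft heap whose corruption is bounded by a fraction of its current size.

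## 1 Introduction

Benomar and Perchet [5] proposed to study online algorithms that hold a budget of $B$ queries and choose when to spend it. For the ski-rental and secretary problems, their oracle returns one bit. For scheduling, it returns the exact size of a job, and all jobs are available at time 0. In that setting round-robin is 2-competitive without any advice, so queries can gain only a constant factor.

We consider scheduling with one-bit queries and online arrivals. Here no algorithm has a bounded competitive ratio without advice. We ask how many queries restore a bounded ratio, and how many are needed to be almost optimal.

**Flow time scheduling.** There are $N$ jobs and one machine, on which preemption and time sharing are allowed. Job $j$ is released at time $r_j$ and has size $x_j>0$. The algorithm observes arrivals and completions, but not sizes. If $n(t)$ is the number of released and unfinished jobs at time $t$, the total flow time is $\int_0^\infty n(t)\,dt$. The optimum $\mathsf{OPT}$ is attained by *shortest remaining processing time* (SRPT). With any tie-breaking rule, SRPT minimizes $n(t)$ for every $t$ simultaneously [20]. We denote this minimum by $n^*(t)$.

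**Comparison queries.** At any moment, the algorithm may ask which of two released jobs has less remaining work, ties being broken by index. We denote by $C(N,B)$ the best competitive ratio of a deterministic algorithm that knows $N$ and makes at most $B$ queries. A binary heap implements SRPT with $O(N\log N)$ queries, while $C(N,0)=\Omega(N^{1/3})$ [19]. All logarithms are in base 2.

### 1.1 Organization and contributions

Our main result, Theorem 4.3, is that for large $N$
$$
C(N,B)=1+\Theta\big(2^{-B/N}\big)\qquad\text{if } N\le B\le \tfrac15N\log N,
$$
$$
\Omega\big((N-B)^{1/3}\big)\le C(N,B)\le N-B+6\qquad\text{if } B<N .
$$
The ratio is therefore bounded if and only if $B\ge N-O(1)$. Past this threshold, each additional query per job halves the excess over $\mathsf{OPT}$, up to an absolute constant. In particular, the number of queries per job needed to approach SRPT does not depend on the number of jobs or on the spread of their sizes.

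Section 2 constructs the approximate priority queue on which the result rests. Section 3 gives three algorithms: one that is $(1+\varepsilon)$-competitive, one that is 7-competitive with $N-1$ queries, and one that tolerates an inaccurate oracle. None of them needs to know $N$, and each bounds $n(t)/n^*(t)$ at all times. Section 4 contains the lower bounds. The bound $1+\Omega(2^{-B/N})$ holds even for arbitrary yes/no questions about the released jobs. Most proofs are deferred to the appendix.

### 1.2 Related work

Query budgets were studied for caching in [13], and for scheduling without release dates in [5, 6]. Predicted orders of the jobs were used in [16] for the sum of completion times, without a budget.

For flow time without advice, the optimal randomized ratio is $\Theta(\log N)$ [19, 3]. If every job comes with a numerical estimate of distortion $\mu$, the optimal ratio is $\Theta(\mu)$, by a line of work [4, 1, 2] that culminated in [12]. Other models reveal a size, an estimate or a signal during the execution of each job [10, 11]. To our knowledge, none of these guarantees is below 2 unless the exact sizes are known on arrival. One-bit advice has been studied in stochastic queues [18, 17]. In particular, Liu et al. [17] ask how little size information suffices to match SRPT, and obtain order-optimality in heavy traffic for a class of distributions. Our bounds hold for every arrival sequence.

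Our queue uses Chazelle's idea [8] of letting a group of items share a raised key. The known soft heaps [8, 15, 7] allow a number of corrupted items proportional to the number of past *insertions*. After a long busy period, every waiting job could then be corrupted. Rebuilding the heap avoids this, but it lowers keys again, which our scheduling analysis cannot allow. Related approximate heaps appear in [21], and sorted sequences are used in [7]. We are not aware of an earlier structure with the guarantees of Theorem 2.1. Unlike a general soft heap, it supports neither melding nor arbitrary deletions.

## 2 Priority queue with few corrupted items

The queue stores items with distinct *values*, which can only be compared. Each item also has a *key*. The key of an uncorrupted item is its value. The queue may *corrupt* an item by raising its key. It designates as *first* an item of minimum key. The user can insert an item, delete the first item, or lower the value of the first item.

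**Theorem 2.1.** *For every integer $K\ge2$, there is a deterministic queue such that:*

1. *a corrupted item stays corrupted, and its key never decreases;*
2. *at all times, at most a fraction $1/K$ of the items currently stored are corrupted;*
3. *any sequence of operations with $N$ insertions uses at most $N(\lceil\log K\rceil+c_0)$ comparisons, where $c_0$ is an absolute constant.*

The items, in order of insertion, are split into consecutive *levels* $S_1,\dots,S_h$. Each level $S_i$ contains a nonempty *batch* $A_i$, whose largest item $v_i$ is its *pivot*. The other items of $A_i$ are the corrupted ones, and their key is the value of $v_i$. Items outside the batches are *fresh*. Writing $\mathrm{cap}(S)=\lceil |S|/K\rceil$, we maintain two invariants.

* **(I1)** $v_1>\dots>v_h$, and every fresh item of $S_i$ is larger than $v_i$.
* **(I2)** $|A_i|\le\mathrm{cap}(S_i)$, with equality for $i<h$.

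The first item is a corrupted item of $A_h$ if there is one, and $v_h$ otherwise.

**Algorithm 1:** Queue with parameter $K$

```
Insert(j):
1  if h ≥ 1 and j > v_h then add j to S_h as a fresh item;
2  else if h ≥ 1 and |A_h| < cap(S_h) then add j to S_h and to A_h;
3  else h ← h+1, S_h ← {j}, A_h ← {j};

Delete:
4  remove the first item from A_h and S_h;
5  if S_h is empty then h ← h−1;
6  else if A_h is empty then Refill;

Refill:
7  k ← cap(S_h);
8  g ← smallest index with |S_g| + ... + |S_h| ≤ 2|S_h|;
9  Z ← the k smallest among the fresh items of S_g, ..., S_h
       and the pivots v_g, ..., v_{h−1};
10 if g > 1 and max Z > v_{g−1} then
       Z ← {z ∈ Z : z < v_{g−1}} ∪ {v_{g−1}};
11 merge S_h with all levels whose pivot lies in Z;
   the new batch is the union of Z and their batches;
```

A refill costs $O(k)$ comparisons. It is paid for by the items of $Z$, unless line 10 makes $Z$ small. In that case the new batch has spare capacity, and line 2 must use up this capacity before a new level can be created. This postpones the next refill long enough to pay for the current one.

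## 3 Flow time scheduling with $B$ comparisons

### 3.1 SRPT with raised keys

The next lemma shows that raising keys costs at most one extra waiting job per job that is *currently* corrupted. Corrupted jobs that have finished leave no lasting loss.

**Lemma 3.1.** *Give each unfinished job a key, equal to its remaining size until the job is corrupted. Assume that a corrupted job stays corrupted, and that a key decreases only while its job is uncorrupted and running. If the machine always runs a job of minimum key, then at every time $t$ at most $n^*(t)$ unfinished jobs are uncorrupted.*

Let $\mathsf{SoftSRPT}$ store the unfinished jobs in the queue of Theorem 2.1, with their remaining sizes as values, and always run the first one. By the lemma, $n(t)-n(t)/K\le n^*(t)$. This proves the following.

**Theorem 3.2.** *$\mathsf{SoftSRPT}$ makes at most $N(\lceil\log K\rceil+c_0)$ queries and satisfies $n(t)\le\big(1+\frac1{K-1}\big)n^*(t)$ for all $t$.*

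### 3.2 Pairing algorithm with one query per job

Reaching the threshold $B=N-1$ requires a different algorithm. It groups jobs into pairs, each made of a *leader* and a *partner*. An unfinished job outside the pairs is *free*. The *clock* of a pair is the work its leader has received since the pair was formed.

**Algorithm 2:** $\mathsf{Pair}$

```
At every moment, apply the first rule that is applicable:
1  if two jobs are free, compare them and pair them,
   with the shorter one as leader;
2  if some pair of minimum clock has a finished leader,
   dissolve one such pair and free its partner;
3  if there are pairs, share the machine equally among
   the leaders of the pairs of minimum clock;
4  otherwise, run the free job if there is one.
```

A leader may be almost finished without the algorithm knowing it. Its partner, however, still needs at least as much work as the clock shows.

**Theorem 3.3.** *$\mathsf{Pair}$ makes at most $N-1$ queries and satisfies $n(t)\le7n^*(t)$ for all $t$.*

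### 3.3 Handling an inaccurate oracle

Suppose now that the oracle answers according to a fixed total order $\prec$ on the jobs, such that $x_i\le\mu x_j$ whenever $i\prec j$. The parameter $\mu\ge1$ is unknown. Size predictions of distortion $\mu$ induce such an order. Hence every algorithm has ratio $\Omega(\mu)$, even with randomization and an unlimited budget [2].

We combine our queue with a variant of the balancing rule of Gupta, Kumar, Panigrahi and Wang [12], which keeps a constant fraction of the jobs unstarted. Unstarted jobs are stored in a queue $Q$ with $K=2$, ordered by $\prec$. Started jobs are kept on a stack and retain the key they had when leaving $Q$.

**Algorithm 3:** $\mathsf{SoftBalance}$

```
Handle arrivals and completions one at a time:
1  on an arrival, insert the job into Q; on a completion, pop the stack;
2  h ← height of the stack;
3  if |Q| > ⌊h/2⌋, and either h = 0 or the first job of Q has a
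   strictly smaller key than the top of the stack,
   then move that job from Q to the stack;
4  run the top of the stack until the next event.
```

**Theorem 3.4.** *$\mathsf{SoftBalance}$ makes $O(N)$ queries and satisfies $n(t)\le38\mu\, n^*(t)$ for all $t$.*

The optimal guarantee of [12] is thus attained with $O(1)$ bits per job and no numerical estimates.

## 4 Smaller budgets do not suffice

Both lower bounds end with a long stream of short jobs. This device, due to Motwani, Phillips and Torng [19], makes a momentary excess of waiting jobs last.

**Theorem 4.1.** *If $B<N$, then $C(N,B)\ge\frac18\big\lfloor((N-B)/2)^{1/3}\big\rfloor$.*

**Theorem 4.2.** *Let $N$ be sufficiently large and $q=B/N\in[1,\frac15\log N]$. Allow $B$ arbitrary yes/no questions, each about the jobs released so far. Every deterministic algorithm has ratio at least $1+2^{-q-8}$, and every randomized algorithm has ratio at least $1+2^{-q-9}/(q+7)$.*

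Even a randomized algorithm therefore needs $(1-o(1))\log(1/\varepsilon)$ queries per job to reach a ratio of $1+\varepsilon$. We can now assemble the main result.

**Theorem 4.3.** *There is an absolute constant $c$ such that, for all sufficiently large $N$,*
$$
1+2^{-8}\,2^{-B/N}\le C(N,B)\le1+c\,2^{-B/N}\qquad\text{if } N\le B\le\tfrac15N\log N,
$$
$$
\tfrac18\big\lfloor((N-B)/2)^{1/3}\big\rfloor\le C(N,B)\le N-B+6\qquad\text{if } B<N .
$$

*Proof.* The lower bounds are Theorems 4.2 and 4.1. Let $q=B/N$. If $q\ge c_0+1$, Theorem 3.2 with $K=2^{\lfloor q-c_0\rfloor}$ gives a ratio of at most $1+2^{c_0+2-q}$. If $1\le q<c_0+1$, Theorem 3.3 gives $7\le1+6\cdot2^{c_0+1-q}$.

If $B<N$, run $\mathsf{Pair}$ on the first $B+1$ jobs, and serve the others only when it idles. Then $n(t)\le7n^*(t)+N-B-1$. The machine never idles while a job waits, so $n(t)\ge1$ implies $n^*(t)\ge1$. The bound follows. □

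## 5 Conclusion

For deterministic flow time scheduling, one comparison per job separates bounded from unbounded ratios, and the excess over the optimum then decays like $2^{-B/N}$. Our results leave open the exact exponent of $N-B$ below the threshold, the factor of order $B/N$ between the bounds for randomized algorithms, and the budget needed for a ratio of $1+\varepsilon$ when comparisons fail at random.

# Omitted proofs

## A Priority queue with few corrupted items

### A.1 Proof of Theorem 2.1

We use one known result: the $k$ smallest items in a union of $m$ sorted lists can be found deterministically with $O(k+m)$ comparisons [9, 14].

**Invariants.** Lines 1–5 preserve (I1) and (I2). Indeed, a new level is created only when the previous one is at capacity, and a deletion lowers $|A_h|$ by one and $\mathrm{cap}(S_h)$ by at most one. Lowering the value of the first item also preserves them.

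Consider a refill. By (I1), every fresh item or pivot not considered in line 9 is at least $v_{g-1}$. After line 10, $Z$ is therefore an initial segment of the ordered set of all fresh items and pivots. Let $\ell=|Z|\in[1,k]$, and let $a$ be the number of pivots in $Z$. These pivots are $v_{h-a},\dots,v_{h-1}$.

If $Z$ contains a fresh item of a level $i<h$, it also contains $v_i$, so the new batch lies inside the new level. Its pivot is $\max Z$, which is smaller than all the remaining fresh items and pivots. This proves (I1).

Let $\Sigma=\sum_{i=h-a}^{h-1}\mathrm{cap}(S_i)$. The absorbed levels were at capacity, so the new batch has $\ell-a+\Sigma$ items. Since $\lceil u+w\rceil\ge\lceil u\rceil+\lceil w\rceil-1$, the new level has capacity at least $k+\Sigma-a$. Its *slack*, defined as capacity minus batch size, thus satisfies
$$
\text{slack}\ge k-\ell\ge0. \tag{1}
$$
This proves (I2).

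**Corruptions.** By (I1), the first item has minimum key. A refill only raises keys, and the new pivot was uncorrupted. The value of a pivot is lowered only when it is alone in its batch. This proves property 1. The number of corrupted items is $\sum_i(|A_i|-1)\le\sum_i|S_i|/K$, which proves property 2.

**Cost of one refill.** Independently of the levels, we split the fresh items, in insertion order, into consecutive *blocks*, each kept sorted by value. A new fresh item enters the last block by binary search, at a cost of at most $\lceil\log K\rceil$. After $K$ such insertions, this block is closed and a new one is opened. An item leaves its block when it joins a batch. Fresh values never change, so the blocks remain sorted.

Whenever two adjacent closed blocks hold at most $K$ items together, we merge them. At most $N/K$ blocks are ever closed, so merges cost at most $N$ comparisons in total.

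The fresh items considered in line 9 are the most recent fresh items, and there are at most $2Kk$ of them. Two adjacent closed blocks hold more than $K$ items, so these items meet $O(k)$ blocks. The pivots form one more sorted list. Lines 9–11 therefore cost $O(k)$ comparisons.

**Total cost of the refills.** It remains to show that $\sum k=O(N)$, where the sum ranges over all refills. Each item of $Z$ either ceases to be fresh forever, or is a pivot whose absorption lowers $h$ by one. Only insertions create fresh items or raise $h$. Hence $\sum\ell\le2N$.

Suppose that $\ell<k$. Then line 10 was applied and level $g-1$ was absorbed. By the choice of $g$, the absorbed levels hold more than $|S_h|$ items, so $\Sigma\ge k$. The new batch has at least $k$ items, and by (1) the slack is at least $k-\ell$.

An insertion or deletion lowers each of these two quantities by at most one. During the next $k-\ell$ insertions and deletions, no level is created and the batch stays nonempty, so no refill occurs. There are at most $2N$ insertions and deletions, and the last refill has $k\le N$. Thus $\sum(k-\ell)\le3N$, and $\sum k\le5N$.

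Line 1 costs one more comparison per insertion. Property 3 follows. □

## B Flow time scheduling with $B$ comparisons

All three algorithms work whenever a job is unfinished. Hence $n(t)\ge1$ implies $n^*(t)\ge1$.

### B.1 Proof of Lemma 3.1

Fix $t$, and let $U$ be the set of uncorrupted unfinished jobs at time $t$. Call every other job *truncated*, and reduce its size to the work it received by time $t$. Reducing sizes cannot increase $n^*(t)$. It therefore suffices to exhibit an SRPT schedule of the reduced instance that leaves exactly $U$ unfinished at time $t$.

Let $\kappa_j(s)$ be the key of $j$ at time $s$. It is at least the remaining size of $j$. A released truncated job is *pending* at time $s$ if it receives work during $(s,t]$. Let $j$ be pending at $s$, let $s'\ge s$ be the next time it runs, and let $u\in U$ be released by time $s$. Then
$$
\kappa_j(s)\le\kappa_j(s')\le\kappa_u(s')\le\kappa_u(s). \tag{2}
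$$
If $u$ ran immediately after $s$, the last inequality would be strict, contradicting the minimality of $\kappa_u(s)$. So the algorithm works on truncated jobs whenever one is pending.

Let $\mathcal S$ be the schedule that serves $U$ exactly as the algorithm does, and serves the truncated jobs by SRPT among themselves. In the reduced instance, both schedules have the same remaining truncated work $V(s)$ at all times, so $\mathcal S$ is feasible.

Let $M(s)$ be the largest key of a pending job, or 0 if there is none. We claim that every truncated job has remaining size at most $M(s)$ in $\mathcal S$. This is preserved by arrivals, and at all moments when $M$ does not decrease. Since the running job has minimum key, $M$ can decrease only when that job is the sole pending one. In that case $V(s)\le M(s)$, so the claim still holds.

By (2), $M(s)$ is at most the remaining size of every released job of $U$. Thus, when $V(s)>0$, the schedule $\mathcal S$ runs a job of minimum remaining size. When $V(s)=0$, it runs the shortest released job of $U$, if any, as the algorithm does. Hence $\mathcal S$ is an SRPT schedule, and it leaves exactly $U$ unfinished at time $t$. □

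### B.2 Proof of Theorem 3.3

Each query creates a new leader. A job is a leader at most once, and the last job to finish is never one. So there are at most $N-1$ queries.

**Periods.** We view the execution as a sequence of *steps*. Arrivals and applications of rules 1 and 2 are steps of zero duration. The intervals between events, governed by rule 3 or 4, are the other steps. By right-continuity, we may take $t$ in the interior of a step, which we cut at $t$.

Let $h$ be the number of pairs at time $t$, so that $n(t)\le2h+1$. The case $h=0$ is trivial. For $h\ge1$, we show that $h\le2n^*(t)+1$, which gives $n(t)\le4n^*(t)+3\le7n^*(t)$.

Consider only the steps after the last use of rule 4. At most one job is left from earlier, and by its size we mean its remaining size at that point. From then on jobs run only as leaders, and both members of a pair have size at least its clock.

The *height* of a step is the clock of the dissolved pair for rule 2, the minimum clock at the end of the step for rule 3, and 0 otherwise. Its *value* is the maximum height over this step and all later ones. A *period* is a maximal sequence of steps of equal value. The values of the periods are positive and decreasing.

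Consider the start of a period of value $L$, other than the first. The preceding step has height $L'>L$, where $L'$ is the value of the previous period. Therefore:

* **(P1)** All pairs present have clock at least $L'$. They are neither run nor dissolved again by time $t$.
* **(P2)** The free jobs consist of at most one job $w$ that was already free, and possibly a partner freed by the preceding step. This partner has size at least $L'$.

At the start of the first period there are no pairs, and there is at most one free job $w$.

**Reduced sizes.** Call the pairs present at time $t$, and their members, *final*. Let $e_1\ge\dots\ge e_h$ be their clocks at time $t$, in order of formation. Since only minimum clocks advance, $e_k$ is the value of the period in which pair $k$ was formed.

Let $L_j$ be the value of the period in which job $j$ arrives, using the first period for the leftover job. We define a reduced size for each job:

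* for a final job, the largest value of a period that is at most $\min\{x_j,L_j\}$;
* for the leader of a dissolved pair, its size $x_j$;
* for the job free at time $t$, if any, zero.

Each reduced size is at most $\min\{x_j,L_j\}$. Both members of final pair $k$ have reduced size at least $e_k$. If $y_1\ge\dots\ge y_{2h}$ are the reduced sizes of the final jobs, then $y_{2k}\ge e_k$. Put $z_k=y_{2k-1}$.

**Excess of a period.** Fix a period of value $L$, starting at time $\tau$. Call a job *new* if it arrives in this period or later. Let $E$ be the total reduced size of the new jobs minus $t-\tau$. We claim that
$$
E\ \ge \sum_{k:\,z_k\le L}z_k-L. \tag{3}
$$

Let $f$ be the number of pairs at the start of the period. By (P1), they are the final pairs $1,\dots,f$. The time $t-\tau$ equals $\sum_{k>f}e_k$ plus the sizes of the leaders of the pairs dissolved from this period on. These leaders have size at most $L$, so by (P2) each is new or equal to $w$. Likewise, each final job of reduced size at most $L$ is new or equal to $w$. Hence
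$$
E\ \ge\sum_{l:\,y_l\le L}y_l-\sum_{k>f}e_k-\omega ,
$$
where $\omega$ is the reduced size of $w$ if $w$ exists and this size is at most $L$, and $\omega=0$ otherwise.

By (P1) and (P2), the number of indices $l$ with $y_l>L$ is $2f$, $2f+1$ or $2f+2$.

* In the first two cases, (3) follows from $\omega\le L$ and $y_{2k}\ge e_k$ for $k>f$.
* In the third case, $w$ is one of the corresponding jobs, so $\omega=0$. Then (3) follows from $e_{f+1}\le L$ and $y_{2k}\ge e_k$ for $k>f+1$.

**Counting.** Let $R$ be the set of jobs that arrive during the periods and that SRPT leaves unfinished at time $t$. SRPT completes all other new jobs within $[\tau,t]$, so the new jobs of $R$ have total reduced size at least $E$.

Set $z_{h+1}=0$, and let $\nu_i$ count the jobs $j\in R$ with $z_{i+1}<L_j\le z_i$. Taking $L=z_k$ in (3) gives
$$
\sum_{i\ge k}\nu_iz_i\ \ge\ \sum_{i>k}z_i\qquad(1\le k\le h). \tag{4}
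$$
For $2\le k\le h$, we deduce
$$
\sum_{i\ge k}(\nu_i+\nu_{i-1}-1)\,z_i\ge0 .
$$
Indeed, use (4) at $k$ if $\nu_{k-1}\ge1$, and at $k-1$ otherwise. Multiply this inequality by $1/z_2$ for $k=2$, and by $1/z_k-1/z_{k-1}\ge0$ for $k>2$. Summing gives $\sum_{i=2}^h(\nu_i+\nu_{i-1}-1)\ge0$. Hence $h-1\le2|R|\le2n^*(t)$. □

### B.3 Proof of Theorem 3.4

Every key is the position of some job in the order $\prec$, so line 3 costs at most one query per event. With Theorem 2.1, the total is $O(N)$.

Put $y_j=\min\{x_i:i\succeq j\}$. Then $y$ is non-decreasing along $\prec$, and $y_j\le x_j\le\mu y_j$.

**Waiting jobs.** A *step* runs from one event to the next, and may have zero duration. Its key is the key of the top of the stack after line 3. A job of $Q$ with a strictly smaller key is a *waiter* of this step.

Let $a_1,\dots,a_h$ be the stack from bottom to top, so that their keys strictly decrease. Let $F_i$ be the content of $Q$ just after $a_i$ was pushed. Then $|F_i|\ge\lfloor(i-1)/2\rfloor$. Keys in $Q$ never decrease, so while $a_i$ is on the stack the jobs of $F_i$ stay in $Q$ and are not waiters. In particular, $h\le2|Q|+2$.

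If a step has a waiter, then no job was moved in line 3, and $|Q|\le\lfloor h/2\rfloor$. Comparing with the sizes of $F_h$ and $F_{h-1}$ gives
$$
h\text{ is even, and }Q\text{ consists of }F_{h-1}\text{ and a single waiter.} \tag{5}
$$

**Segments and clusters.** Fix $t$ with $n(t)\ge1$, and consider only the current busy period up to $t$. Let $R$ be the set of jobs that SRPT leaves unfinished at time $t$, and $U$ the set of uncorrupted jobs in $Q$ at time $t$. Since $K=2$,
$$
n(t)\le3|Q|+2\le6|U|+2. \tag{6}
$$

A step is a *record* if all later steps have strictly smaller keys. A job present during a record never runs in a later step, unless it is the waiter. Cut the sequence of steps after each record, and call the pieces *segments*. The record of a segment has the largest key in that segment.

A segment, or its record, is *clean* if the record has no waiter. A *cluster* is a maximal sequence of consecutive segments that are not clean. A cluster follows a clean record or starts the busy period. Hence every job that runs or is a waiter in a cluster has arrived in that cluster.

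We claim that
$$
\text{at the last step of a cluster, every job of }Q\text{ except the waiter arrived before the cluster.} \tag{7}
$$
By (5), these jobs form $F_{h-1}$, with $h$ even. The last step in which $a_{h-1}$ was on top is a record. It is clean by (5), because $h-1$ is odd. It therefore precedes the cluster, and the jobs of $F_{h-1}$ had arrived by then. This proves (7).

**Prices.** We now use a duality argument in the spirit of [12]. If the record of a segment has key $v$, the *nominal price* of the segment is $1/(\mu y_v)$. Nominal prices are non-decreasing in time. Job $j$ runs only in segments of nominal price at most $1/x_j$.

A cluster is *marked* if a job of $R$ arrives in it, or if it contains the last step. We set actual prices as follows:

* a clean segment keeps its nominal price;
* a marked cluster takes throughout the nominal price of its first segment;
* an unmarked cluster takes throughout the nominal price of the clean segment that follows it.

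These prices are still non-decreasing. Call the last waiter of each marked cluster *exceptional*. There are $e\le|R|+1$ exceptional jobs.

Let $\lambda_j$ be the price when $j$ arrives, and $w_j$ the integral of the price over the time the algorithm spends on $j$. SRPT completes each $j\notin R$ at prices at least $\lambda_j$, and the algorithm is always busy. Thus $\sum_{j\notin R}\lambda_jx_j\le\sum_jw_j$, that is,
$$
\sum_{j\notin R}(\lambda_jx_j-w_j)\le\sum_{j\in R}w_j. \tag{8}
$$
We bound the terms in three ways.

1. If $j$ is in $R$ or is exceptional, it does not arrive in an unmarked cluster, so it never runs in one. It runs only at prices at most $1/x_j$, and $w_j\le1$.
2. The price changes only after a clean record or after a marked cluster. A non-exceptional job therefore runs only at price $\lambda_j$, and $\lambda_jx_j-w_j\ge0$.
3. Let $j\in U$ be non-exceptional. Then $w_j=0$. By (7), $j$ arrives in a clean segment or in an unmarked cluster. In both cases $\lambda_j=1/(\mu y_v)$, where $v$ is the key of a clean record during which $j$ is in $Q$. As $j$ is uncorrupted, $j\succeq v$, and so $\lambda_jx_j\ge1/\mu$.

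Substituting into (8) gives $(|U|-|R|-e)/\mu-e\le|R|$. Hence
$$
|U|\le(\mu+1)(2|R|+1)\le6\mu\,n^*(t),
$$
and (6) concludes the proof. □

## C Smaller budgets do not suffice

### C.1 Proof of Theorem 4.1

Let $k=\lfloor((N-B)/2)^{1/3}\rfloor$. We may assume $k\ge2$. Note that $k+k^3\le N-B$. Put $T_r=(3Nk^2)^r$ for $r\ge0$.

**The adversary.** A released job is *open* while its size is undecided, and *closed* afterwards. Open jobs do not finish. Round $r\ge1$ is the interval $[T_{r-1},T_r)$. At its start, the adversary releases enough jobs to have exactly $k$ open ones.

When two open jobs are compared, the adversary closes one of them and declares it shorter. The $i$-th job closed in this way is given remaining size $i/N^2$. A closed job is always declared shorter than an open one, and two closed jobs are compared truthfully.

If fewer than $k/2$ jobs are open at time $T_r$, the next round starts. This can happen only finitely often, since each such round uses a query. Otherwise, every open job is given remaining size $\rho=T_r/k^2=3NT_{r-1}$. The $M$ jobs not yet released then arrive at times $T_r,T_r+\rho,\dots$, each with size $\rho$.

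All answers are consistent with the final instance, because jobs closed later receive larger remaining sizes. Each query closes at most one job, so $M\ge N-k-B\ge k^3$.

**The costs.** At time $T_r$, the algorithm holds at least $k/2$ jobs of remaining size $\rho$. Such jobs then arrive as fast as it can finish them, so its cost is at least $kM\rho/2$.

Consider the following offline schedule, which starts at time $T_{r-1}$.

1. It runs the jobs closed before round $r$. Their total size is at most $T_{r-1}+1$, so they finish by time $3T_{r-1}\le\rho$. Their total flow time is at most $3NT_{r-1}=\rho$.
2. The $k$ jobs open at the start of round $r$ have total size at most $T_r+k\rho$. It runs all but the largest, which takes at most $(1-1/k)(T_r+k\rho)=T_r-\rho$. They finish by time $T_r$.
3. It runs each stream job on arrival, and the postponed job last.

Its cost is at most
$$
\rho+(k-1)T_r+M\rho+(2T_r+k\rho+M\rho)=(k^3+k^2+k+1+2M)\rho\le4M\rho .
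$$
The ratio is therefore at least $k/8$. □

### C.2 Proof of Theorem 4.2

Let $m=\lceil2^{q+6}\rceil$ and $G=\lfloor(N-16m^4)/m\rfloor$. For large $N$ we have $(q+1)(16m^4+m)\le N$, which implies $B/G\le(q+1)m$. Put $T_k=k(k+1)/2$.

**The instances.** Let $\pi_1,\dots,\pi_G$ be independent uniform permutations of $\{1,\dots,m\}$. Group $g$ consists of $m$ jobs of sizes $2^g\pi_g(1),\dots,2^g\pi_g(m)$. It is released at time $t_g$, where $t_1=0$ and $t_{g+1}=t_g+2^gT_m$. When discussing group $g$, we measure time from $t_g$ and use $2^g$ as the unit. Its job of *rank* $k$ then has size $k$.

For $g\le G$ and $1\le k\le m$, the instance $I(g,k)$ contains groups $1,\dots,g$, followed by a stream of all the other jobs. The stream starts at time $T_k$ and releases a job of size $1/(4m)$ every $1/(4m)$ time units. It lasts $\Lambda\ge4m^3$. Before the stream starts, the algorithm behaves as it does on $I(G,m)$, since the answers concern only released jobs.

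**Bad ranks are costly.** Call rank $k$ of group $g$ *bad* if, at time $T_k$, the $k$ smallest remaining sizes in the group sum to more than $1/4$. Finished jobs count as 0. Otherwise the rank is *good*, and rank 0 is good by convention.

If $k$ is bad, at least $m-k+1$ jobs have remaining size above $1/(4m)$ when the stream of $I(g,k)$ starts. The algorithm then holds at least $m-k+2$ jobs throughout the stream.

An offline schedule can serve each group by increasing size and each stream job on arrival. It holds $m-k+1$ jobs during the stream, and pays at most $2mT_m\le\Lambda/2$ outside it. The ratio on $I(g,k)$ is therefore at least
$$
\frac{m-k+2}{m-k+3/2}\ge1+\frac1{2m+1}. \tag{9}
$$

**Good ranks reveal the permutation.** Fix the random bits of the algorithm and $\pi_1,\dots,\pi_{g-1}$. We claim that $\pi_g$ is determined by the following data from the run on $I(G,m)$:

* the string of answers received during $[t_g,t_{g+1})$;
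* the set of bad ranks;
* the identity of the job of rank $k$, for each $k$ such that $k$ or $k-1$ is bad.

If rank $i$ is good, the $i$ jobs of smallest remaining size at time $T_i$ have total size at most $T_i+1/4$. They are thus the jobs of ranks $1,\dots,i$, and the other jobs have received at most $1/4$ work in total.

Take two permutations with the same data that agree on the ranks below $k$. We show that they agree on rank $k$. This is given unless $k-1$ and $k$ are both good, so assume they are.

Since $k-1$ is good, no job of rank at least $k$ finishes before time $T_k-1/4$ in either run. The two runs therefore coincide until then. Since $k$ is good, by that time the job of rank $k$ has received at least $k-1/2>1/4$ work, while every job of higher rank has received at most $1/4$. This identifies the same job in both runs, and the claim follows by induction.

**Counting.** Let $a$ be the number of answers and $b$ the number of bad ranks. At most $2^am^{2b}$ permutations share a given $a$ and a given set of $b$ bad ranks. Hence
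$$
\sum_{\pi_g}2^{-a}(a+2)^{-2}\,2^{-m}\,m^{-2b}\le1 .
$$
By Jensen's inequality,
$$
\log m!\le\mathbf E\big[a+2\log(a+2)+m+2b\log m\big].
$$
Average this over the earlier permutations, the random bits, and a uniform $g$. The budget gives $\mathbf E[a]\le(q+1)m$. By concavity and $m\ge128$, we have $\mathbf E[2\log(a+2)]\le m$. Also $\log m!\ge m(\log m-2)\ge(q+4)m$. It follows that $\mathbf E[b]\ge m/(2\log m)$.

A uniform pair $(g,k)$ is therefore bad with probability at least $1/(2\log m)$. For a deterministic algorithm, some instance satisfies (9), and the ratio is at least $1+2^{-q-8}$. For a randomized algorithm, the ratio is at least 1 on every run. Its expectation on some instance is thus at least
$$
1+\frac1{2(2m+1)\log m}\ \ge\ 1+\frac{2^{-q-9}}{q+7}. \qquad\square
$$
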